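# An Elementary Proof of the Error Bound for Adversarial Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a treatment group to resemble a target population is a standard way to estimate causal effects from observational data. Ozery-Flato et al. (2018) bound the error of such an estimate by a classifier-based discrepancy plus a multiple of the Euclidean norm of the weights. Their proof rests on Hoeffding's inequality. We give a short self-contained proof of the same bound, with the same constants, by applying Markov's inequality to a polynomial in the residuals. The proof uses only two moments of each outcome. Its one calculus step is a one-line check of a scalar inequality of Delyon (2009), and for bounded outcomes an algebraic identity replaces even that step. We also make explicit a bounded-residual assumption that the original proof uses, and show that the bound is false if it is omitted.

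## 1. Introduction

In an observational study, the individuals who receive a treatment need not resemble the population of interest. Balancing methods correct for this by weighting the observed outcomes. In adversarial balancing (Ozery-Flato et al., 2018), the weights are chosen so that no classifier in a given family separates the weighted sample well from a target sample. The main guarantee for this method, Theorem 1 of that paper, is a high-probability bound on the estimation error.

The original proof has a deterministic part, which amounts to linearity, and a probabilistic part, which is a citation of Hoeffding's inequality. All the difficulty is in the second part. When written out, it goes through Hoeffding's lemma, an estimate for the moment generating function of an arbitrary bounded random variable.

We present a proof that needs neither this lemma nor any moment generating function. We write down a positive polynomial that is large whenever the weighted noise is large, and whose expectation can be read off from the variances. The underlying scalar inequalities come from the literature on self-normalized sums (see Related work) and are proved here. From probability we use only Markov's inequality and the product rule for expectations of independent variables.

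## 2. Problem setup

Fix a source sample $S=\{x_i\}_{i=1}^n$, a target sample $T=\{x_i\}_{i=n+1}^{N}$ with $N=n+n'$, and weights $w_i\ge 0$ with $\frac1n\sum_{i=1}^n w_i=1$. The weights may depend on the covariates but not on the outcomes. All probabilities are conditional on $S$, $T$ and $\mathbf w$.

Let $f_Y(x)=\mathbb E[Y^a\mid X=x]$ be the conditional mean of the potential outcome under treatment $a$, and let $M_Y=\sup_x|f_Y(x)|<\infty$. Under independent sampling and strong ignorability (Rosenbaum & Rubin, 1983), the observed outcomes $y_1,\dots,y_n$ are independent with means $f_Y(x_i)$. We write
$$u_i=\frac{w_i}{n},\qquad \varepsilon_i=y_i-f_Y(x_i).$$

Let $\mathcal H$ be a family of $\{0,1\}$-valued classifiers. The imbalance of a function $g$ and the $\mathcal H$-divergence are
$$B(g)=\sum_{i=1}^n u_i\,g(x_i)-\frac1{n'}\sum_{i=n+1}^N g(x_i),\qquad d_{\mathcal H}(\mathbf w)=2\max_{h\in\mathcal H}|B(h)|.$$
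Finally, $C(\mathcal H)$ is the set of functions $\sum_j\alpha_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|\alpha_j|\le M_Y$.

## 3. Background on the residual assumption

The proof of Ozery-Flato et al. starts from the assertion that $w_i\varepsilon_i$ is bounded by $2w_iM_Y$. In other words, it assumes
$$|\varepsilon_i|\le 2M_Y\quad\text{almost surely, whenever } w_i>0. \tag{1}$$
This holds, for example, when $|y_i|\le M_Y$. It does not follow from the bound on $f_Y$ alone, and it is not listed in their statement of the theorem.

The assumption cannot simply be omitted. Let $\mathcal H$ consist of the two constant classifiers and let $f_Y\equiv1$, so that $M_Y=1$, $f_Y\in C(\mathcal H)$ and $d_{\mathcal H}(\mathbf w)=0$. Take $n$ odd, uniform weights, and $y_i=1\pm K$ with independent fair signs. The estimation error is then always at least $K/n$, while the claimed bound does not depend on $K$.

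We therefore assume (1), exactly as the original proof does, and nothing more.

## 4. Theoretical results

We first compare a quadratic with an exponential, and then deduce the error bound. Sections 4.1 and 4.2 are the complete proof. Section 4.3 is an optional variant for bounded outcomes.

### 4.1. A quadratic majorant

**Lemma 1** (Delyon, 2009). For every real $z$,
$$q(z):=1+z+\frac{z^2}{3}\ \ge\ e^{z-z^2/6}.$$

*Proof.* The derivative of $q(z)e^{-z+z^2/6}$ is $\frac{z^3}{9}e^{-z+z^2/6}$, which has the sign of $z$. So the function is smallest at $z=0$, where it equals $1$. ∎

### 4.2. The bound on the estimation error

**Theorem 1** (Ozery-Flato et al., 2018). Assume (1) and $f_Y\in C(\mathcal H)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\left|\frac1n\sum_{i=1}^n w_iy_i-\frac1{n'}\sum_{i=n+1}^N f_Y(x_i)\right|\ \le\ \frac{M_Y}{2}\,d_{\mathcal H}(\mathbf w)+2M_Y\sqrt{2\left\|\frac{\mathbf w}{n}\right\|_2^2\ln\frac2\delta}.$$

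*Proof.* If $M_Y=0$, both sides vanish. Otherwise let $L=\ln(2/\delta)$, let $r=2M_Y\|\mathbf u\|_2\sqrt{2L}$ be the last term of the bound, and set $z_i=2Lu_i\varepsilon_i/r$. The $z_i$ are independent with mean zero, and (1) gives $\sum_i z_i^2\le 2L$. Consider
$$Q=\prod_{i=1}^n q(z_i)+\prod_{i=1}^n q(-z_i).$$
Lemma 1 bounds $Q$ from below, while independence and $1+t\le e^t$ bound its mean:
$$Q\ \ge\ e^{|\sum_i z_i|-L/3},\qquad \mathbb E[Q]=2\prod_{i=1}^n\Big(1+\tfrac13\mathbb E[z_i^2]\Big)\le 2e^{2L/3}.$$
By Markov's inequality,
$$\Pr\Big(\Big|\sum_i z_i\Big|\ge 2L\Big)\le\Pr\big(Q\ge e^{5L/3}\big)\le 2e^{-L}=\delta. \tag{2}$$
Hence $|\sum_i u_i\varepsilon_i|<r$ with probability at least $1-\delta$. Writing $f_Y=\sum_j\alpha_jh_j$, the difference to be bounded equals
$$\sum_i u_i\varepsilon_i+\sum_j\alpha_jB(h_j).$$
The second sum is at most $\frac{M_Y}{2}d_{\mathcal H}(\mathbf w)$ in absolute value, because $|B(h_j)|\le d_{\mathcal H}(\mathbf w)/2$ and $\sum_j|\alpha_j|\le M_Y$. ∎

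The quadratic terms cost $L/3$ in the lower bound on $Q$ and $2L/3$ in its mean. The total, $L$, is exactly what Hoeffding's lemma would cost, so no constant is lost.

### 4.3. An algebraic variant for bounded outcomes

The most natural reason for (1) to hold is that $|y_i|\le M_Y$. In that case Lemma 1 can be dropped, and $1+t\le e^t$ is the only estimate on the exponential that is needed.

Replace $q$ by the positive quadratic $p(z)=1+z+z^2/2$. Since $p(z)p(-z)=1+z^4/4\ge1$,
$$p(z)\ \ge\ \frac{1}{1-z+z^2/2}\ \ge\ e^{z-z^2/2}. \tag{3}$$
This is cruder than Lemma 1. The loss is recovered because a bounded outcome cannot have both a very large residual and a large variance. With $m_i=|f_Y(x_i)|\le M_Y$,
$$\varepsilon_i^2+\mathbb E[\varepsilon_i^2]\ \le\ (M_Y+m_i)^2+(M_Y^2-m_i^2)\ =\ 2M_Y(M_Y+m_i)\ \le\ 4M_Y^2. \tag{4}$$
Keep the same $z_i$ and put $V=\sum_i\mathbb E[z_i^2]$. Then (4) gives $\sum_i z_i^2\le 2L-V$. For $Q=\prod_i p(z_i)+\prod_i p(-z_i)$ we obtain
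$$Q\ge e^{|\sum_i z_i|-L+V/2},\qquad \mathbb E[Q]\le 2e^{V/2}.$$
Markov's inequality again yields $\Pr(|\sum_i z_i|\ge 2L)\le 2e^{-L}=\delta$, and the proof ends as before.

## 5. Related work

Theorem 1 and the split of the error into imbalance and noise are taken from Ozery-Flato et al. (2018), who build on the $\mathcal H$-divergence from domain adaptation (Ben-David et al., 2010). The last sentence of our proof establishes their Lemma 2 by the usual Hölder argument (see, e.g., Ben-Michael et al., 2021). Finite-sample guarantees for other balancing methods appear in Martinet (2020) and Kaul & Kim (2025). The only earlier proof of Theorem 1 that we know is the original one. Our account of it follows the main text of that paper, as we have not seen its appendix.

The concentration inequality cited in the original proof is due to Hoeffding (1963). Its key lemma says that $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2c^2/2}$ for every centered $Z$ with $|Z|\le c$, and it has two standard short proofs. One bounds the exponential by a chord and then compares the power series of $\cosh t$ and $e^{t^2/2}$ (cf. Azuma, 1967). The other differentiates the log moment generating function twice, bounds a variance under a tilted law, and applies Taylor's theorem (Boucheron et al., 2013).

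The device that replaces this lemma is borrowed. Lemma 1 is due to Delyon (2009), who uses it to control martingales through their observed and conditional squared increments. His martingale inequality implies (2), and our derivation of (2) is that mechanism reduced to independent variables. The expectation form of (3) is Lemma 2.1 of Bercu & Touati (2008), where it is proved through $\cosh t\le e^{t^2/2}$. The pair of quadratics $1\pm z+z^2/2$ also underlies the mean estimator of Catoni (2012). Schmidt et al. (1995) obtain Chernoff–Hoeffding bounds by applying Markov's inequality to polynomials of a different kind. Our contribution is to assemble these ideas into a direct proof of Theorem 1, and to observe that (4) makes the algebraic variant reach the stated constant.

## 6. Discussion

We proved the adversarial balancing bound from first principles with its original constants. The saving, relative to the original proof completed by either standard proof of Hoeffding's inequality, is the removal of Hoeffding's lemma. A statement about all bounded distributions is replaced by the sign of $z^3$, or, for bounded outcomes, by $z^4\ge0$. No chord bound, series comparison, change of measure or differentiation under an expectation remains. Fixing the scale in advance and treating both tails together also shorten the text, but those two economies are available in the classical argument too.

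The original argument is already short, so the gain is modest, and we claim no new concentration inequality. Some concentration argument is unavoidable: for constant $f_Y$ and constant classifiers, Theorem 1 is a rescaling of Hoeffding's two-sided inequality for centered variables in symmetric intervals. Under the stronger assumption of Section 4.3, Hoeffding's inequality for general intervals would halve the noise term. The algebraic variant recovers the bound as stated by Ozery-Flato et al., not that refinement.
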